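# Identification of semiparametric latent factor models with persistent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study factor models whose loadings are unknown individual functions of $q$ individual covariates, when these covariates are random walks. The covariances of the panel then determine the loadings only up to a rotation that may change at every date. We ask when the dependence on covariates forces this rotation to be constant. For loading maps of Hölder smoothness $\beta\in(0,2]$ and a fixed, sufficiently large number $N$ of series, this happens if and only if $q\leqslant3$ or $\beta=2$. Otherwise, the rotation can drift by an amount of exact order $N^{-\beta/(q-4)}$ when $q\geqslant5$, and by an amount exponentially small in $N$ when $q=4$. Estimation has a different threshold: consistent estimators exist if and only if $q\leqslant3$ or $\beta\geqslant1$. For Lipschitz loadings, we give an explicit estimator that is consistent for every $q$, and for which $2r+1$ series can suffice when there are $r$ latent factors.

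*Keywords:* latent factors; identifiability; unit roots; Brownian intersections; principal components

*JEL classification:* C14, C33, C38, C58

## 1. Introduction

Latent factors are only defined up to a rotation. With constant loadings this is a minor matter, because a single matrix is involved and a normalization fixes it (Anderson and Rubin, 1956; Bai and Ng, 2013). When loadings move, the rotation can move with them. The first factor at one date may then be the second factor at another, and one cannot say whether a given loading has increased.

This difficulty is well known. Motta et al. (2011) and Su and Wang (2017) estimate loadings that are smooth functions of time by local principal component analysis (PCA), up to a time-dependent matrix. Cheung (2024) studies additional conditions under which that matrix disappears. In Pelger and Xiong (2022), loadings are functions of a common state, and the matrix depends on the state. With high-frequency data, Aït-Sahalia and Xiu (2019) analyze the principal components of spot covariances, and Liao and Yang (2018) explain betas by a function of characteristics shared by all assets.

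Fermanian and Thélot (FT hereafter) give each series, or "name", its own loading maps and its own time-varying covariates. They recover the factors up to one constant matrix by collecting the observations whose covariates are close to a given point. This relies on geometrically mixing covariates, which come back near that point again and again. However, characteristics such as size, valuation ratios or six-month momentum move little from one day to the next. At such frequencies a random walk is a natural benchmark, and in dimension $q\geqslant2$ its Brownian limit never visits a prescribed point.

In this paper, we ask whether individual covariates still pin down the rotation when they do not come back. To our knowledge, the question has not been considered before. We keep $N$ fixed, let $T\to\infty$, and obtain the following answer for loadings of smoothness $\beta$ and $N$ large enough. Identification is understood given the realized covariate paths.

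| | $0<\beta<1$ | $1\leqslant\beta<2$ | $\beta=2$ |
|---|---|---|---|
| $q\leqslant3$ | identified, estimable | identified, estimable | identified, estimable |
| $q\geqslant4$ | neither | not identified, but estimable | identified, estimable |

Thus, from four covariates on, the two bounded derivatives that FT use to control a smoothing bias become an identification condition. We also find the size of the identified set whenever identification fails.

Dimension four appears because Brownian paths have double points exactly when $q\leqslant3$ (Dvoretzky et al., 1950), and a double point ties two dates together. Several of our tools are borrowed. The near-intersection estimate of Lemma 2 is classical (Aizenman, 1985; Khoshnevisan, 2003). Our counterexamples are random versions of the function of Whitney (1935), which is not constant on an arc of critical points. We build them with a recursion from fractal percolation (Chayes et al., 1988). The estimator rests on a time-reversal cancellation in the spirit of Lyons and Zheng (1988), which we obtain by adapting the spectral argument of Ball (1992) to products of orthogonal matrices.

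Section 2 specifies the model and Section 3 defines the estimators. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2. Model specification

For $i\in\{1,\dots,N\}$ and $t\in\{0,\dots,T\}$, consider the model of FT,
$$X_{it}=B_i(Z_{it})^\top F_t+C_i(Z_{it})^\top G_t+\varepsilon_{it}.\tag{2.1}$$
We observe $X_{it}$, $Z_{it}\in\mathbb R^q$ and $G_t\in\mathbb R^p$. The factors $F_t\in\mathbb R^r$ are latent, and the maps $B_i$ and $C_i$ are unknown and nonrandom. We take $r\geqslant2$ as known. For $r=1$, a continuous rotation is automatically constant.

**Assumption 1.** *$Z_{it}=Z_i(t/T)$, where $Z_i(u)=Z_i(0)+W_i(u)$ for $u\in[0,1]$, and $W_1,\dots,W_N$ are independent standard Brownian motions in $\mathbb R^q$. Writing $Z=(Z_1,\dots,Z_N)$, the vector $Z(0)$ has a density and is independent of the $W_i$.*

**Assumption 2.** *The vectors $F_t\sim\mathcal N(0,I_r)$, $G_t\sim\mathcal N(0,\Sigma_G)$ and $\varepsilon_t=(\varepsilon_{it})_{i\leqslant N}\sim\mathcal N(0,D)$, $t\geqslant0$, are mutually independent and independent of $Z$. The matrix $\Sigma_G$ is invertible and $D$ is diagonal.*

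We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $A^+$ for the Moore–Penrose inverse. Let $[f]_\alpha$ be the $\alpha$-Hölder seminorm on $\mathbb R^q$, and set
$$\|f\|_\beta:=\begin{cases}\sup|f|+[f]_\beta,&0<\beta\leqslant1,\\ \sup|f|+\sup\|\nabla f\|+[\nabla f]_{\beta-1},&1<\beta\leqslant2.\end{cases}$$
Let $\mathcal B_\beta(L)$ be the set of $B=(B_1,\dots,B_N)$ with $\max_i\|B_i\|_\beta\leqslant L$. It is compact for locally uniform convergence. Set $\mathcal B_\beta:=\bigcup_L\mathcal B_\beta(L)$.

Let $\boldsymbol B(u)$ be the $N\times r$ matrix with rows $B_i(Z_i(u))^\top$, define $\boldsymbol C(u)$ similarly, and set
$$\Gamma(u,v):=\boldsymbol B(u)\boldsymbol B(v)^\top,\qquad \Gamma(u):=\Gamma(u,u).$$
Our target is $\Gamma(\cdot,\cdot)$. Knowing it amounts to knowing the loadings at all dates up to one orthogonal matrix.

Given $(Z,G_t)$, the vector $X_t$ has the law $\mathcal N(\boldsymbol C(u)G_t,\Gamma(u)+D)$, where $u=t/T$. To separate $\Gamma(u)$ from $D$, we use the condition of Anderson and Rubin (1956). Let $\mathcal E_0$ be the event that, for every $u$ and $i$, there are disjoint sets $S,S'$ of $r$ names, not containing $i$, whose row submatrices $\boldsymbol B_S(u)$ and $\boldsymbol B_{S'}(u)$ are invertible. The minors of order $r+1$ of $\Gamma(u)$ vanish, so that
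$$\Gamma_{ii}(u)=\Gamma_{iS'}(u)\,\Gamma_{SS'}(u)^{-1}\,\Gamma_{Si}(u).\tag{2.2}$$
The same formula holds for any matrix of rank at most $r$ with the same off-diagonal entries.

Hence, on $\mathcal E_0$, another family $B'$ can generate the same law of the data given $Z$, for all $T$, if and only if $\Gamma'(u)=\Gamma(u)$ for all $u$. This holds if and only if
$$B_i'(Z_i(u))=H_uB_i(Z_i(u))\quad\text{for all }i\text{ and }u,\tag{2.3}$$
for some orthogonal matrices $H_u$. The path $H$ is then unique and continuous, since $H_u^\top=\boldsymbol B(u)^+\boldsymbol B'(u)$. The factors $H_{t/T}F_t$ still satisfy Assumption 2, and together with $B'$ they reproduce the panel exactly.

**Definition 1.** *Given a covariate path, $B'$ is equivalent to $B$ if (2.3) holds. The loadings are identified in $\mathcal B_\beta$ if $H$ is constant for every equivalent $B'\in\mathcal B_\beta$.*

## 3. Estimation strategy

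We first estimate the loadings date by date, and then align their rotations. Quantities left undefined by a singular matrix are given arbitrary values.

### 3.1. First stage estimators: the spot loadings

For $u\in[0,1]$, regress $X_t$ on $G_t$ over the $\lceil\sqrt T\rceil$ dates closest to $uT$. For $i\neq j$, let $\widehat\Gamma_{ij}(u)$ be the average product of the residuals of $i$ and $j$. Define $\widehat\Gamma_{ii}(u)$ by (2.2), choosing $S$ and $S'$ to maximize $|\det\widehat\Gamma_{SS'}(u)|$. Let $\widehat\Lambda(u)$ be the $N\times r$ matrix of the $r$ leading eigenvectors of $\widehat\Gamma(u)$, multiplied by the square roots of their eigenvalues.

### 3.2. Second stage estimators: chaining the rotations

Set $\nu:=2q+4$, $h:=\nu\lfloor T^{4/5}\rfloor/T$, $n:=\lfloor1/h\rfloor$ and $u_k:=kh$. Divide each block $[u_{k-1},u_k]$, $1\leqslant k\leqslant n$, into $\nu$ equal steps.

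Within block $k$ and for $i\ne j$, regress the $\nu$ increments of $\widehat\Gamma_{ij}$ on those of $(Z_i,Z_j)$, without intercept. Let $\widehat s_{ij}\in\mathbb R^q$ be the coefficient of $Z_i$, so that $\widehat s_{ji}$ is that of $Z_j$, and set $\widehat s_{ii}:=0$. With $\Delta_kZ_i:=Z_i(u_k)-Z_i(u_{k-1})$, we estimate $\Gamma(u_{k-1},u_k)$ by
$$(\widehat K_k)_{ij}:=\frac{\widehat\Gamma_{ij}(u_{k-1})+\widehat\Gamma_{ij}(u_k)}2+\frac{\widehat s_{ji}^\top\Delta_kZ_j-\widehat s_{ij}^\top\Delta_kZ_i}2.\tag{3.1}$$
Let $\widehat Q_k$ be the orthogonal factor in the polar decomposition of
$$\widehat A_k:=\widehat\Lambda(u_{k-1})^+\widehat K_k\big(\widehat\Lambda(u_k)^+\big)^\top.$$
The *chained estimator* is
$$\widehat{\boldsymbol B}(u):=\widehat\Lambda(u_k)\,(\widehat Q_1\cdots\widehat Q_k)^\top,\qquad k=\lfloor u/h\rfloor,\tag{3.2}$$
and $\Gamma(u,v)$ is estimated by $\widehat{\boldsymbol B}(u)\widehat{\boldsymbol B}(v)^\top$. Reversing time within a block transposes (3.1). This symmetry is what prevents the errors of the $n$ links from accumulating.

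### 3.3. An estimator for rough loadings

The *minimum distance estimator* is a measurable minimizer of $\max_t\|\widehat\Gamma(t/T)-\Gamma'(t/T)\|$ over $B'\in\mathcal B_\beta(2L)$, with $\beta$ and $L$ as in Assumption 3 below. It estimates $\Gamma(u,v)$ by plug-in, using the covariates observed at the dates $\lfloor uT\rfloor$ and $\lfloor vT\rfloor$.

## 4. Asymptotic results

### 4.1. Technical assumptions

**Assumption 3.** *For some $\beta\in(0,2]$ and $L\geqslant1$, $B\in\mathcal B_\beta(L)$ and $\max_i\|C_i\|_\beta<\infty$.*

Assumptions 1 to 3 hold throughout. Some results also require pervasive factors. Let $\mathcal E$ be the event that, for every $u\in[0,1]$,
$$N^{-1}\boldsymbol B(u)^\top\boldsymbol B(u)\succeq L^{-1}I_r.\tag{4.1}$$
For instance, $\mathcal E$ is certain if $\sup_z|B_i(z)-b_i|\leqslant L^{-1/2}$ for some vectors $b_i$ with $N^{-1}\sum_ib_ib_i^\top\succeq4L^{-1}I_r$. Under (4.1), deleting fewer than $N/L^3$ rows preserves the rank. Thus $\mathcal E\subset\mathcal E_0$ when $N>(r+1)L^3$, and the thresholds $N_0,N_1$ below are taken larger than this number.

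### 4.2. Identification

On $\mathcal E_0$, we measure the size of the identified set by the largest possible drift of the rotation:
$$\rho_N:=\sup\big\{\|H_v-H_u\|:\ u,v\in[0,1],\ B'\in\mathcal B_\beta(2L)\text{ equivalent to }B\big\}.$$

**Theorem 1** (Identification of the loadings)**.**

*(a) If $\beta=2$, the loadings are identified in $\mathcal B_2$ almost surely on $\mathcal E_0$, for every $q$.*

*(b) If $q\leqslant3$ and $N\geqslant N_0(q,r,\beta,L)$, they are identified in $\mathcal B_\beta$ almost surely on $\mathcal E$.*

*(c) If $q\geqslant4$ and $\beta<2$, then $\rho_N>0$ almost surely on $\mathcal E_0$, for every $N$ and every $B$.*

**Theorem 2** (Size of the identified set)**.** *Let $q\geqslant4$, $\beta<2$ and $\eta>0$. There are positive constants $c_1,c_2,N_1$, depending only on $(q,r,\beta,L,\eta)$, with the following property. For $N\geqslant N_1$, on $\mathcal E$ and outside an event of probability at most $\eta$,*
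$$e^{-c_2N}\leqslant\rho_N\leqslant e^{-c_1N}\quad\text{if }q=4,$$
$$c_1N^{-\beta/(q-4)}\leqslant\rho_N\leqslant c_2N^{-\beta/(q-4)}\quad\text{if }q\geqslant5.$$

When $q>4+2\beta$, this indeterminacy exceeds the usual error $N^{-1/2}$ of a cross-sectional factor estimate. The exponent stays bounded as $\beta$ increases to $2$, although $\rho_N=0$ at $\beta=2$.

### 4.3. Consistency

An estimator $\widehat\Gamma(\cdot,\cdot)$ is *consistent on* an event $\mathcal A$ if $\|\widehat\Gamma(u,v)-\Gamma(u,v)\|\mathbf 1_{\mathcal A}\to0$ in probability for all $(u,v)$, when $T\to\infty$ and $N$ is fixed.

**Theorem 3** (Existence of consistent estimators)**.**

*(a) If $\beta\geqslant1$, the chained estimator is consistent on $\mathcal E_0$, for every $q$. More precisely, there is a random orthogonal matrix $O_0$, not depending on $u$, such that $\widehat{\boldsymbol B}(u)O_0-\boldsymbol B(u)=o_P(1)$ on $\mathcal E_0$ for every $u$.*

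*(b) If $q\leqslant3$ and $N\geqslant N_0$, the minimum distance estimator is consistent on $\mathcal E$.*

*(c) Let $q\geqslant4$ and $\beta<1$. Let $B^0\in\mathcal B_\beta(L/2)$ be such that, with positive probability, $N^{-1}\boldsymbol B^0(u)^\top\boldsymbol B^0(u)\succeq2L^{-1}I_r$ for all $u$. Then, for any $\|\cdot\|_\beta$-neighborhood of $B^0$, no estimator is consistent on $\mathcal E$ at every $B$ in this neighborhood.*

**Remark 1.** Theorems 1(c) and 3(a) both apply when $q\geqslant4$ and $1\leqslant\beta<2$. They are compatible because the equivalent maps $B'$ are tailored to the realized path, whereas the true maps are not. The likelihood takes the same value at $B$ and $B'$, but the chained estimator also exploits the law of the covariates. Robins and Ritov (1997) describe a similar gap between likelihood-based and design-based inference.

**Remark 2.** In case (a), let $t=\lfloor uT\rfloor$ and obtain $\widehat F_t$ by regressing the first stage residuals at date $t$ on $\widehat{\boldsymbol B}(u)$. Theorem 3 and Lemma 5 give $O_0^\top\widehat F_t=F_t+\boldsymbol B(u)^+\varepsilon_t+o_P(1)$ on $\mathcal E_0$, as if the loadings were known.

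**Remark 3.** Theorems 1 and 3 involve only null sets and convergence in probability. They therefore remain true when the law of $Z$ is replaced by an equivalent one. By Girsanov's theorem, this covers stationary Ornstein–Uhlenbeck covariates with unit diffusion, that is, Gaussian autoregressions with roots local to unity.

## 5. Conclusion

With persistent covariates, two separate mechanisms can fix the rotation of the latent factors. Up to dimension three, self-intersections of the covariate paths suffice for any Hölder loadings. From dimension four on, smoothness is needed: two derivatives for identification given the paths, and one for consistent estimation.

We have not sought optimal rates in $T$, nor the smallest admissible $N_0$. Our negative results concern serially independent Gaussian factors, and additional information in the factor dynamics could remove the ambiguity. The size of the identified set when the covariates share a stochastic trend also remains to be determined.

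## References

Aït-Sahalia, Y., Xiu, D., 2019. Principal component analysis of high-frequency data. Journal of the American Statistical Association 114, 287–303.

Aizenman, M., 1985. The intersection of Brownian paths as a case study of a renormalization group method for quantum field theory. Communications in Mathematical Physics 97, 91–110.

Anderson, T.W., Rubin, H., 1956. Statistical inference in factor analysis. Proceedings of the Third Berkeley Symposium 5, 111–150.

Bai, J., Ng, S., 2013. Principal components estimation and identification of static factors. Journal of Econometrics 176, 18–29.

Ball, K., 1992. Markov chains, Riesz transforms and Lipschitz maps. Geometric and Functional Analysis 2, 137–172.

Chayes, J.T., Chayes, L., Durrett, R., 1988. Connectivity properties of Mandelbrot's percolation process. Probability Theory and Related Fields 77, 307–324.

Cheung, Y.L., 2024. Identification of time-varying factor models. Journal of Business & Economic Statistics 42, 76–94.

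Dvoretzky, A., Erdős, P., Kakutani, S., 1950. Double points of paths of Brownian motion in $n$-space. Acta Scientiarum Mathematicarum (Szeged) 12, 75–81.

Fermanian, J.D., Thélot, L. Semiparametric panel data models with observable and latent factors. Working paper.

Föllmer, H., 1981. Calcul d'Itô sans probabilités. Séminaire de Probabilités XV, 143–150.

Kakutani, S., 1948. On equivalence of infinite product measures. Annals of Mathematics 49, 214–224.

Khoshnevisan, D., 2003. Intersections of Brownian motions. Expositiones Mathematicae 21, 97–114.

Liao, Y., Yang, X., 2018. Uniform inference for characteristic effects of large continuous-time linear models. arXiv:1711.04392.

Lyons, T.J., Zheng, W., 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158, 249–271.

Motta, G., Hafner, C.M., von Sachs, R., 2011. Locally stationary factor models: Identification and nonparametric estimation. Econometric Theory 27, 1279–1319.

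Pelger, M., Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business & Economic Statistics 40, 1315–1333.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine 16, 285–319.

Stein, E.M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press.

Su, L., Wang, X., 2017. On time-varying factor models: Estimation and testing. Journal of Econometrics 198, 84–101.

Whitney, H., 1935. A function not constant on a connected set of critical points. Duke Mathematical Journal 1, 514–517.

## Appendix A. Proofs of identification results

The letters $c,c'$ denote positive constants that may change from line to line. For $\epsilon\in(0,1/2]$, set
$$\psi(\epsilon):=\begin{cases}1,&q\leqslant3,\\ 1/\ln(1/\epsilon),&q=4,\\ \epsilon^{q-4},&q\geqslant5.\end{cases}$$

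Let $R(\theta)$ be the rotation of angle $\theta$ in the first two coordinates of $\mathbb R^r$. For a scalar function $\theta$ with $\|\theta\|_\beta\leqslant1$, the product and chain rules give
$$\|R(\theta)f-f\|_\beta\leqslant c\,\|\theta\|_\beta\|f\|_\beta.\tag{A.1}$$

Lemma 1 below shows that the rotation path of any equivalent family satisfies
$$|(H_v-H_u)B_i(Z_i(u))|\leqslant L'|Z_i(v)-Z_i(u)|^\beta\quad\text{for all }i,u,v,\tag{A.2}$$
for some finite $L'$. Fix $L'$ and a compact interval $I$. If (4.1) holds throughout $I$, let $\omega(I)$ be the supremum of $\|H_v-H_u\|$ over $u,v\in I$ and over the orthogonal-valued maps $H$ that satisfy (A.2) on $I$. Otherwise, set $\omega(I):=0$.

If an average of matrices $b_ib_i^\top$ dominates $\lambda I_r$, then $\max_i|Eb_i|\geqslant\sqrt\lambda\,\|E\|$ for every matrix $E$. Therefore (4.1) and (A.2) imply
$$\|H_v-H_u\|\leqslant\sqrt L\,L'\max_i|Z_i(v)-Z_i(u)|^\beta.\tag{A.3}$$
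By the Arzelà–Ascoli theorem, $\omega(I)$ and $\rho_N$ are upper semicontinuous functions of the path, hence measurable.

**Proof of Theorem 1.** (a) On $\mathcal E_0$, the smallest singular value of $\boldsymbol B(u)$ is bounded away from zero on $[0,1]$. So (A.2) yields $\|H_v-H_u\|\leqslant\kappa|Z(v)-Z(u)|^2$ for some finite $\kappa$, which may depend on the path and on $B'$. Summing along dyadic partitions shows that $H$ is Lipschitz, with constant $\kappa Nq$.

For fixed $u<1$, scaling and Blumenthal's zero-one law give
$$\liminf_{x\downarrow0}|Z(u+x)-Z(u)|^2/x=0\quad\text{a.s.}$$
By Fubini's theorem, almost every path has this property at almost every $u$. For such a path, the derivative of $H$ vanishes almost everywhere, and $H$ is constant.

(b) Here $\psi=1$. When $N\geqslant\kappa_1$, let $\epsilon\to0$ in Lemma 3. Almost surely, $\omega([0,1])=0$ for every integer $L'$. Conclude with Lemma 1.

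(c) Apply Lemma 4 with $\gamma=\beta$ and any $\epsilon$ such that $N\psi(\epsilon)\leqslant\kappa_2$. With probability at least $1-\eta$, this provides a function $g$ for which $Z_i(u)\mapsto g(u)$ is well defined on each compact set $Z_i([0,1])$.

We use Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4) in the following form. If $|f|\leqslant a$ and $|f(x)-f(y)|\leqslant a|x-y|^\beta$ on a closed subset of $\mathbb R^q$, with $0<\beta<2$, then $f$ has an extension with $\|f\|_\beta\leqslant c(q,\beta)a$. For $\beta>1$, this corresponds to prescribing a zero gradient on the set. We obtain functions $\tau_i$ with
$$\tau_i(Z_i(u))=g(u),\qquad\|\tau_i\|_\beta\leqslant c\,\epsilon^{-\beta}.$$
Set $B_i':=R(a\tau_i)B_i$ with $a:=c'\epsilon^\beta$. By (A.1), $B'\in\mathcal B_\beta(2L)$ if $c'=c'(q,\beta)\leqslant 1$ is small enough. Moreover, (2.3) holds with $H_u=R(ag(u))$. Therefore, on $\mathcal E_0$,
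$$\rho_N\geqslant\|R(a)-I_r\|\geqslant c'\epsilon^\beta/2.\tag{A.4}$$
Since $\eta$ is arbitrary, (c) follows. □

**Proof of Theorem 2.** For the lower bounds, use (A.4) with $\eta/2$ in place of $\eta$ and with $N\psi(\epsilon)=\kappa_2$.

For the upper bounds, Lemma 1 gives $\rho_N\mathbf 1_{\mathcal E}\leqslant\omega([0,1])$ with $L'=3L$. Apply Lemma 3 with $N\psi(\epsilon)=\kappa_1$, and then Markov's inequality.

In both cases, the solution of $N\psi(\epsilon)=\kappa$ is $e^{-N/\kappa}$ if $q=4$, and $(\kappa/N)^{1/(q-4)}$ if $q\geqslant5$. It belongs to $(0,1/2]$ for large $N$. □

**Lemma 1.** Almost surely on $\mathcal E_0$, for every $L''$ and every equivalent $B'\in\mathcal B_\beta(L'')$, (A.2) holds with $L'=L+L''$.

*Proof.* Fix $i$ and $v$, and set $f:=B_i'-H_vB_i$. Then $\|f\|_\beta\leqslant L'$, $f(Z_i(v))=0$ and $f(Z_i(u))=(H_u-H_v)B_i(Z_i(u))$. This settles the case $\beta\leqslant1$. For $\beta>1$, it remains to prove that $\nabla f(Z_i(v))=0$.

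Since $B'$ may depend on the whole path, we argue pathwise, as in Föllmer (1981). Almost surely, the dyadic quadratic covariation of $Z$ on every dyadic interval $J$ equals $|J|I_{Nq}$. Fix such a path. By a first-order expansion, for all $C^1$ functions $\varphi$ and $\tilde\varphi$, the dyadic covariation of $\varphi(Z)$ and $\tilde\varphi(Z)$ on $J$ equals $\int_J\nabla\varphi(Z)^\top\nabla\tilde\varphi(Z)\,du$.

In a neighborhood of $v$, there are disjoint sets $S,S'$ such that
$$H_u^\top=\boldsymbol B_S(u)^{-1}\boldsymbol B'_S(u)=\boldsymbol B_{S'}(u)^{-1}\boldsymbol B'_{S'}(u).$$
Each entry of $H$ is thus a $C^1$ function of each of two disjoint groups of coordinates of $Z$. Its covariation with itself is therefore zero.

Now take the covariation of both sides of (2.3) with $Z_i$. By the Cauchy–Schwarz inequality, the increments of $H$ do not contribute. Hence
$$\int_J\nabla B_i'(Z_i(u))\,du=\int_JH_u\nabla B_i(Z_i(u))\,du$$
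for all small dyadic intervals $J$ near $v$. The integrands are continuous, so they coincide at $v$. □

**Lemma 2** (Near-intersections)**.** Let $W$ be a Brownian motion in $\mathbb R^q$. Let $J,J'$ be compact intervals of positive length with $\max J<\min J'$, and let $\delta>0$. For $\epsilon\in(0,1/2]$,
$$\mathbb P\big(\exists(u,v)\in J\times J':|W(v)-W(u)|<\epsilon\big)\leqslant c'\psi(\epsilon),$$
$$\mathbb P\big(\exists(u,v)\in J\times J':|W(v)-W(u)|<\epsilon,\ |W(u)-W(\min J)|\leqslant\delta\big)\geqslant c\,\psi(\epsilon),$$
where $c$ and $c'$ depend only on $(q,J,J',\delta)$.

*Proof.* Let $\ell$ be the larger of the two lengths. With $a=\max J-u$ and $b=v-\min J'$, write
$$W(v)-W(u)=V(a,b):=\xi+W'(a)+W''(b).$$
Here $\xi$ is the increment over the gap, $W'$ and $W''$ are Brownian motions extended to $[0,2\ell]$, and the three are independent. Since $\mathbb P(|W(s)|\leqslant\epsilon)\asymp\min(1,\epsilon^qs^{-q/2})$, we have, for any fixed $k,\ell'>0$,
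$$\int_0^{\ell'}\!\!\int_0^{\ell'}\mathbb P(|W(a+b)|\leqslant k\epsilon)\,da\,db\asymp\epsilon^q/\psi(\epsilon).\tag{A.5}$$

Let $Y$ be the area of $\{(a,b)\in[0,2\ell]^2:|V(a,b)|\leqslant2\epsilon\}$. The density of $\xi$ is bounded, and $V(a,b)-V(a',b')$ does not involve $\xi$. So two given points both belong to this set with probability at most
$$c\,\epsilon^q\,\mathbb P\big(|W(|a-a'|+|b-b'|)|\leqslant4\epsilon\big).$$
By (A.5), $\mathbb E[Y^2]\leqslant c\,\epsilon^{2q}/\psi(\epsilon)$.

Let $Y_0\leqslant Y$ be the area of the set of pairs $(u,v)$ that meet both conditions of the second statement. By independence of increments, $\mathbb E[Y_0]\geqslant c\,\epsilon^q$. The lower bound follows from $\mathbb P(Y_0>0)\geqslant\mathbb E[Y_0]^2/\mathbb E[Y^2]$.

For the upper bound, let $Y_{a,b}$ be the expectation of $Y$ given $\xi$, $W'|_{[0,a]}$ and $W''|_{[0,b]}$. If $a,b\leqslant\ell$ and $|V(a,b)|<\epsilon$, then $Y_{a,b}\geqslant c\,\epsilon^q/\psi(\epsilon)$ by (A.5). Doob's inequality, applied in each of the two independent filtrations (Cairoli's inequality), gives $\mathbb E[\sup Y_{a,b}^2]\leqslant16\,\mathbb E[Y^2]$, where the supremum is over rational pairs. Conclude by Markov's inequality and the continuity of $V$. □

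**Lemma 3** (Upper bound for the drift)**.** There is $\kappa_1=\kappa_1(q,\beta,L)$ such that $N\psi(\epsilon)\geqslant\kappa_1$ implies $\mathbb E[\omega([0,1])]\leqslant16\sqrt L\,L'\epsilon^\beta$ for every $L'$.

*Proof.* Choose an integer $M$ with $18L^{3/2}M^{-\beta/4}\leqslant1/2$, and define $\delta$ by $L\delta^{\min(\beta,1)}=1/(4\sqrt L)$. Divide an interval $I$, with $|I|\leqslant1$, into $M$ equal intervals $J_1,\dots,J_M$.

*Linking two intervals.* Let $b\geqslant a+2$. Say that name $i$ links $(J_a,J_b)$ if there are $u_i\in J_a$ and $v_i\in J_b$ with
$$|Z_i(v_i)-Z_i(u_i)|<\epsilon|I|^{1/2},\qquad|Z_i(u_i)-Z_i(\min J_a)|\leqslant\delta|I|^{1/2}.$$
Let $\chi_i$ be the indicator of this event, and set $y_i:=B_i(Z_i(\min J_a))$. Given the past at $\min J_a$, the $\chi_i$ are i.i.d. By Lemma 2 and scaling, their mean $\varpi$ is at least $c\,\psi(\epsilon)$, with $c=c(q,\beta,L)$.

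Say that the pair $(J_a,J_b)$ *fails* if
$$\sum_i\chi_i>2N\varpi\qquad\text{or}\qquad\Big\|\sum_i(\chi_i-\varpi)y_iy_i^\top\Big\|>\frac{N\varpi}{2L}.$$
By Chebyshev's inequality, applied with the Frobenius norm, the conditional probability of failure is at most $5L^6/(N\varpi)$.

Suppose that (4.1) holds on $I$, let $H$ satisfy (A.2) on $I$, and set $\omega^*:=\max_a\omega(J_a)$. If the pair does not fail, the average of $y_iy_i^\top$ over the linking names dominates $I_r/(4L)$. Take $u\in J_a$, $v\in J_b$ and $E:=H_v-H_u$. Some linking name satisfies $|Ey_i|\geqslant\|E\|/(2\sqrt L)$. By the choice of $\delta$, and by (A.2) at $(u_i,v_i)$,
$$\frac{\|E\|}{4\sqrt L}\leqslant|EB_i(Z_i(u_i))|\leqslant2L\omega^*+L'\epsilon^\beta|I|^{\beta/2}.$$
Thus
$$\|H_v-H_u\|\leqslant8L^{3/2}\omega^*+4\sqrt L\,L'\epsilon^\beta|I|^{\beta/2}.\tag{A.6}$$
This bound also holds when $u$ and $v$ lie in equal or adjacent intervals.

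*A recursion.* Let $\mathcal D_a$ be the event that some pair fails whose indices are both smaller than $a$ or both larger than $a$. Choose $a$ with $\omega(J_a)=\omega^*$. Outside $\mathcal D_a$, apply (A.6) on each side of $J_a$. On $\mathcal D_a$, use $\omega(I)\leqslant M\omega^*$. In all cases,
$$\omega(I)\leqslant\max_a\big(17L^{3/2}+M\mathbf 1_{\mathcal D_a}\big)\omega(J_a)+8\sqrt L\,L'\epsilon^\beta|I|^{\beta/2}.\tag{A.7}$$
If (4.1) is violated somewhere on $I$, the left side is zero and (A.7) still holds.

Set $s:=4/\beta$. Let $\Phi_k$ be the supremum, over deterministic starting points $Z(0)$, of the $L^s$ norm of $\omega([0,M^{-k}])$. Take $I=[0,M^{-k}]$. The failure of a pair to the left of $J_a$ is determined by time $\min J_a$. For a pair to the right, $\omega(J_a)$ is determined by the time the pair starts. In both cases the Markov property applies, and a union bound gives
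$$\mathbb E\big[\mathbf 1_{\mathcal D_a}\omega(J_a)^s\big]\leqslant\frac{5L^6M^2}{cN\psi(\epsilon)}\Phi_{k+1}^s\leqslant M^{-s}\Phi_{k+1}^s,$$
provided $\kappa_1$ is large enough. Bounding the $s$-th power of the maximum in (A.7) by a sum, we get
$$\Phi_k\leqslant18L^{3/2}M^{\beta/4}\Phi_{k+1}+8\sqrt L\,L'\epsilon^\beta M^{-k\beta/2}.$$
By (A.3) and scaling, $\Psi:=\sup_kM^{k\beta/2}\Phi_k$ is finite. The choice of $M$ then yields $\Psi\leqslant\Psi/2+8\sqrt L\,L'\epsilon^\beta$. Finally, $\mathbb E[\omega([0,1])]\leqslant\Phi_0\leqslant\Psi$. □

**Lemma 4** (A function shared by all paths)**.** Let $q\geqslant4$, $\gamma\in(0,2)$ and $\eta>0$. There is $\kappa_2=\kappa_2(q,\gamma,\eta)>0$ with the following property. If $N\psi(\epsilon)\leqslant\kappa_2$, then with probability at least $1-\eta$ there is a function $g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$ and
$$|g(v)-g(u)|\leqslant\epsilon^{-\gamma}|Z_i(v)-Z_i(u)|^\gamma\quad\text{for all }i,u,v.$$

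*Proof.* Extend the $W_i$ to two-sided Brownian motions. Choose an integer $m\geqslant2$ such that $m\geqslant M^{\gamma/2}$, where now $M:=3(m+1)$. We may assume that $\eta\leqslant1/(2M^2)$.

For an interval $I$, let $I^*$ be the concentric interval that is three times as long. Cut $I$ into $m+1$ equal pieces, and call their middle thirds the *children* of $I$. The intervals $J^*$, with $J$ a child of $I$, tile $I$.

Call $I$ *good* if $|Z_i(v)-Z_i(u)|\geqslant\epsilon|I|^{1/2}$ for all $i$ and all $u,v\in I^*$ with $v-u\geqslant|I|/M$. These pairs $(u,v)$ are covered by finitely many products of separated intervals. By Lemma 2, scaling and a union bound, $I$ fails to be good with probability at most $c(q,M)N\psi(\epsilon)$. We choose $\kappa_2$ so that this is at most $\eta/2$.

Declare every interval $0$-alive. Call $I$ $(k+1)$-alive if it is good and at least $m$ of its children are $k$-alive. These events decrease with $k$ and depend only on the increments within $I^*$. They are therefore independent across the children of an interval. By scaling, the probability $d_k$ of not being $k$-alive is the same for all intervals. It satisfies
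$$d_0=0,\qquad d_{k+1}\leqslant\eta/2+M^2d_k^2.$$
By induction, $d_k\leqslant\eta$. So, with probability at least $1-\eta$, the interval $[0,1]$ is *alive*, meaning $k$-alive for every $k$.

An alive interval is good and has at least $m$ alive children. Starting from $[0,1]$, retain $m$ alive children of each retained interval. Let $\mu$ be the probability measure that gives mass $m^{-k}$ to each retained interval of length $M^{-k}$, and set $g(u):=\mu([0,u])$.

Suppose that $M^{-k-1}\leqslant v-u\leqslant M^{-k}$ and $g(v)\neq g(u)$. Then $[u,v]$ meets exactly one retained interval $I$ of length $M^{-k}$, and $[u,v]\subset I^*$. Since $I$ is good,
$$g(v)-g(u)\leqslant m^{-k}\leqslant M^{-k\gamma/2}\leqslant\epsilon^{-\gamma}|Z_i(v)-Z_i(u)|^\gamma.\qquad\square$$

## Appendix B. Proofs of consistency results

**Proof of Theorem 3(a).** The configurations $z\in\mathbb R^{Nq}$ that satisfy the rank condition of $\mathcal E_0$ form an open set. By exhaustion, it suffices to work on the event that $Z$ stays in a given compact subset $\mathcal K$ of this set.

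Define $s_{ij}$ and $K_k$ as in (3.1), with $\Gamma$ in place of $\widehat\Gamma$, and set
$$A_k:=\boldsymbol B(u_{k-1})^+K_k\big(\boldsymbol B(u_k)^+\big)^\top.$$
Let $\mathcal S_k$ be the event that $Z$ stays in $\mathcal K$ during block $k$. Let $Q_k$ be the polar factor of $A_k$ if $\mathcal S_k$ occurs and $\|A_k-I_r\|\leqslant1/2$. Otherwise, set $Q_k:=I_r$.

Take a cube containing $\mathcal K$ in its interior, and identify its opposite faces. Let $\bar{\mathbb P}$ be the law of Brownian motion on this torus with a uniform starting point. This process is stationary and reversible. Since $Z(0)$ has a density, the law of the projection of $Z$ on the torus is absolutely continuous with respect to $\bar{\mathbb P}$, and neither law depends on $T$. So convergence in $\bar{\mathbb P}$-probability carries over to our model, on the event that $Z$ stays in $\mathcal K$.

*Study of one link.* We claim that
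$$\bar{\mathbb E}\big[\|A_1-I_r\|^2\mathbf 1_{\mathcal S_1}\big]=o(h).\tag{B.1}$$
We have $A_1-I_r=\boldsymbol B(0)^+\{K_1-\Gamma(0,h)\}(\boldsymbol B(h)^+)^\top$, and the pseudo-inverses are bounded on $\mathcal K$.

Write the path on the block as $z+\sqrt h\,W(\cdot/h)$, where $W$ is a Brownian motion on $[0,1]$. By Rademacher's theorem, for almost every $z$, each $B_i$ is differentiable at $z_i$. Fix such a $z$, fix $W$, and let $h\to0$. Then $s_{ij}\to\nabla B_i(z_i)^\top B_j(z_j)$ for $i\ne j$. For all $(i,j)$, including $i=j$, both $(K_1)_{ij}$ and $\Gamma_{ij}(0,h)$ are equal to
$$B_i(z_i)^\top\big\{B_j(z_j)+\nabla B_j(z_j)\Delta_1Z_j\big\}+o(\sqrt h).$$

To dominate the difference, let $\zeta:=\sup|W|$. Let $\lambda$ be the smallest eigenvalue among the Gram matrices of the $\nu$ increments of $(W_i,W_j)$, $i\neq j$. The loadings are bounded and Lipschitz, so $|s_{ij}|\leqslant c\,\zeta\lambda^{-1/2}$ and
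$$h^{-1/2}\|K_1-\Gamma(0,h)\|\leqslant c\,\zeta(1+\zeta\lambda^{-1/2}).$$
Each Gram matrix is Wishart, of dimension $2q$ with $2q+4$ degrees of freedom. The diagonal entries of its inverse are multiples of reciprocals of $\chi^2_5$ variables, so $\mathbb E[\lambda^{-2}]<\infty$. The bound is thus square integrable, and (B.1) follows by dominated convergence.

The polar factor of $A$ is the orthogonal matrix closest to $A$. Hence (B.1) gives $\bar{\mathbb E}\|Q_1-I_r\|^2=o(h)$. Since $nh\leqslant1$, it also shows that, with probability tending to one, $\|A_k-I_r\|\leqslant1/2$ for every $k$ such that $\mathcal S_k$ occurs.

*Study of the product.* On the square integrable maps from the torus to $\mathbb R^r$, define
$$(\mathcal Pf)(z):=\bar{\mathbb E}\big[Q_1f(Z(h))\,\big|\,Z(0)=z\big].$$
This operator is a contraction, because $Q_1$ is orthogonal and $Z$ is stationary.

Reversing time in the block leaves the slopes $s_{ij}$ unchanged and changes the sign of $\Delta_1Z$. It therefore transposes $K_1$, $A_1$ and $Q_1$. By reversibility, $\mathcal P$ is self-adjoint, so its spectrum lies in $[-1,1]$. On this interval, $1-x^k\leqslant k(1-x)$.

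Let $e$ be a unit vector, seen as a constant map. The Markov property and the spectral theorem give
$$\bar{\mathbb E}|Q_1\cdots Q_ke-e|^2=2\langle e,(\mathrm{Id}-\mathcal P^k)e\rangle\leqslant2k\langle e,(\mathrm{Id}-\mathcal P)e\rangle=k\,\bar{\mathbb E}|Q_1e-e|^2.\tag{B.2}$$
The right side tends to zero, uniformly in $k\leqslant n$.

*Study of the first stage error.* Let $O_k$ be the orthogonal matrix $O(u_k)$ of Lemma 5, and let $(\zeta_k,\lambda_k)$ be the analogue of $(\zeta,\lambda)$ for block $k$. Formula (3.1) is linear in the values of $\widehat\Gamma$, with coefficients bounded by $c(1+\zeta_k\lambda_k^{-1/2})$. These variables have a finite mean that does not depend on $k$ or $T$. By Lemma 5,
$$\sum_{k\leqslant n}\|O_{k-1}^\top\widehat A_kO_k-A_k\|=O_P(n\theta_T)=O_P\big(T^{-1/20}\sqrt{\ln T}\big).$$
The polar factor is equivariant under orthogonal multiplication on either side, and it is Lipschitz on $\{\|A-I_r\|\leqslant3/4\}$. So $\sum_k\|O_{k-1}^\top\widehat Q_kO_k-Q_k\|=o_P(1)$.

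By telescoping and (B.2), $O_0^\top\widehat Q_1\cdots\widehat Q_kO_k=I_r+o_P(1)$ for $k=\lfloor u/h\rfloor$. Inserting this in (3.2), we obtain
$$\widehat{\boldsymbol B}(u)O_0=\widehat\Lambda(u_k)O_k+o_P(1)=\boldsymbol B(u)+o_P(1).\qquad\square$$

**Proof of Theorem 3(b).** Let $\widetilde\Gamma$ be built from the minimizer. The true $B$ is a candidate in the minimization. Hence Lemma 5 and the equicontinuity of $\mathcal B_\beta(2L)$ give $\sup_u\|\widetilde\Gamma(u)-\Gamma(u)\|=o_P(1)$ on $\mathcal E$.

For a fixed path, let $w(x)$ be the supremum of $\sup_{u,v}\|\Gamma'(u,v)-\Gamma(u,v)\|$ over the $B'\in\mathcal B_\beta(2L)$ with $\sup_u\|\Gamma'(u)-\Gamma(u)\|\leqslant x$. By compactness and Theorem 1(b), $w(x)$ decreases to zero with $x$, almost surely on $\mathcal E$. The result follows. □

**Proof of Theorem 3(c).** Set $\phi(x):=\prod_{l\leqslant q}(1-|x_l|)_+$ and $\phi_{jk}(x):=\phi(2^jx-k)$, for $j\geqslant0$ and $k\in\mathbb Z^q$. For an array $\xi=(\xi_{ijk})$ with entries in $[-1,1]$, define
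$$\vartheta_i^\xi:=\sum_{j,k}2^{-\beta j}\xi_{ijk}\phi_{jk},\qquad B_i^\xi:=R(a\vartheta_i^\xi)B_i^0.$$
Since $\beta<1$, we have $\sum_j2^{-\beta j}\min(1,2^jy)\leqslant c\,y^\beta$ for $y>0$. So $\|\vartheta_i^\xi\|_\beta\leqslant c$, uniformly in $\xi$.

Let $\mathcal A$ be the event of positive probability in the statement. By (A.1), we can fix $a\in(0,1]$ so small that every $B^\xi$ lies in the given neighborhood and in $\mathcal B_\beta(L)$, and satisfies (4.1) for all $u$ on $\mathcal A$.

*A square summable direction.* We claim that, for almost every path, there are an array $\sigma$ with $\sum\sigma_{ijk}^2<\infty$ and a function $g$ with $g(0)=0$ and $g(1)=1$, such that
$$\sum_{j,k}2^{-\beta j}\sigma_{ijk}\phi_{jk}(Z_i(u))=g(u)\quad\text{for all }i,u.\tag{B.3}$$
Choose $\gamma\in(1+\beta,2)$. Since $\eta$ is arbitrary in Lemma 4, almost every path admits a function $g$ as in that lemma, for some $\epsilon>0$. Until the claim is proved, constants may depend on the path.

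Fix $i$. For $x\in\mathbb R^q$, set $\bar g(x):=g(u_x)$, where $Z_i(u_x)$ is a point of the path closest to $x$. Let $\tau_j:=\sum_k\bar g(2^{-j}k)\phi_{jk}$ be the multilinear interpolant of $\bar g$, and set $\tau_{-1}:=0$. The interpolation spaces are nested, so
$$\tau_j-\tau_{j-1}=\sum_k\alpha_{jk}\phi_{jk},\qquad\alpha_{jk}:=\bar g(2^{-j}k)-\tau_{j-1}(2^{-j}k).$$

Call $(j,k)$ *active* if the support of $\phi_{jk}$ meets the path. For an active pair with $j\geqslant1$, $\alpha_{jk}$ is an average of differences $g(u)-g(v)$ with $|Z_i(u)-Z_i(v)|\leqslant c\,2^{-j}$. Thus $|\alpha_{jk}|\leqslant c\,2^{-\gamma j}$. For the same reason, $\tau_j(Z_i(u))\to g(u)$.

Set $\sigma_{ijk}:=2^{\beta j}\alpha_{jk}$ for active pairs, and $\sigma_{ijk}:=0$ otherwise. Then (B.3) holds. For any $d>2$, the path is $1/d$-Hölder, so there are at most $c\,2^{dj}$ active pairs at level $j$. Choosing $2<d<2(\gamma-\beta)$ gives
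$$\sum_{j,k}\sigma_{ijk}^2\leqslant c\sum_j2^{(d+2\beta-2\gamma)j}<\infty,$$
which proves the claim.

*Conclusion.* Let $\Pi$ be the law under which the $\xi_{ijk}$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. Suppose that some estimator is consistent on $\mathcal E$ at every $B^\xi$, the other parameters being fixed. Set
$$e_T(\xi,Z):=\mathbb E_\xi\big[\min\big(1,\|\widehat\Gamma(0,1)-\Gamma^\xi(0,1)\|\big)\,\big|\,Z\big].$$
By dominated convergence, $\int\mathbb E[e_T\mathbf 1_{\mathcal A}]\,d\Pi\to0$. Pass to a subsequence along which $e_T\mathbf 1_{\mathcal A}\to0$ almost everywhere. By Fubini's theorem, we can fix a path in $\mathcal A$ that satisfies (B.3) and for which the set $\Xi:=\{\xi:e_T(\xi,Z)\to0\}$ has $\Pi$-measure one.

Choose $y\in(0,1]$ with $y\sup|\sigma_{ijk}|\leqslant1$. The square root of the above density is Lipschitz on $\mathbb R$ and compactly supported. So, for $|x|\leqslant1$, the Hellinger affinity between the density and its translate by $x$ is at least $1-cx^2$. It is also positive, because the supports overlap.

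The affinity of two product measures is the product of the affinities of their factors (Kakutani, 1948). Since $\sigma$ is square summable, $\Pi$ and its translate by $y\sigma$ are not mutually singular. Hence there is some $\xi\in\Xi$ such that $\xi':=\xi+y\sigma$ also belongs to $\Xi$.

By (B.3), $B^{\xi'}$ is equivalent to $B^\xi$, with $H_u=R(ay\,g(u))$. Given this path, the estimator therefore has the same law under $\xi$ and $\xi'$. Along the subsequence, it converges in probability to both $\Gamma^\xi(0,1)$ and $\Gamma^{\xi'}(0,1)$. But
$$\Gamma^{\xi'}(0,1)-\Gamma^\xi(0,1)=\boldsymbol B^\xi(0)\{R(ay)-I_r\}\boldsymbol B^\xi(1)^\top\neq0,$$
because both loading matrices have rank $r$. This is a contradiction. □
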